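# Exact Sample Complexity of Full and Low-Rank Bilinear Attention Score Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Narrow query and key projections force the interaction matrix of an attention head to have low rank. When this matrix is estimated from noisy scores, rank $r$ in dimension $d$ is known to save a factor of order $d/r$ in sample size, up to unspecified constants and provided that noise dominates. We determine the saving exactly as $d\to\infty$, for ranks small relative to $d$ and outside the saturated regime. For Gaussian inputs, any noise variance $\sigma^2\ge0$, and target squared error $\varepsilon$, the minimax failure probability drops from one to zero at $d^2(1+\sigma^2/\varepsilon)$ samples for the full-matrix class. For the rank-$r$ class it drops at $2rd/\mathbb E[\varepsilon W/(\sigma^2+\varepsilon W)]$ samples, where $W\sim\chi^2_{2r}/(2r)$. At fixed rank and fixed $\varepsilon/\sigma^2$, the saving is therefore strictly smaller than the ratio of degrees of freedom. When $\varepsilon/\sigma^2\to0$, both thresholds hold for all independent isotropic sub-Gaussian inputs, and the saving is asymptotic to $d/(2r)$.

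## 1 Introduction

An attention head compares two token representations through a bilinear form (Vaswani et al., 2017). The matrix of this form is a product of query and key projections, so its rank is at most their width. A $d\times d$ matrix of rank $r$ has $2dr-r^2$ degrees of freedom (DoF) instead of $d^2$, and should need fewer samples to learn.

Anonymous (2026) studies this saving when noisy scores of independent token pairs are observed. For squared Frobenius error $\varepsilon$ over the rank-$r$ class, that paper shows that order $\sigma^2rd/\varepsilon$ samples are necessary and that
$$C_{K,\eta}\max\{rd,\ d\log(2d),\ \sigma^2rd/\varepsilon\}$$
samples suffice. The constant depends on the input tails and the confidence level. When the last term dominates, its main theorem gives an advantage of order $d/r$ over the full-matrix class. Two questions remain. How many samples does each class need, including the leading constant and at every noise level? Is the advantage equal to the DoF ratio?

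We answer both questions in the limit of large dimension. Our contributions are the following.

- For Gaussian inputs, we prove lower and upper bounds with the same leading constant for both classes, at every noise level (Theorems 1–4). They cover every fixed rank and growing ranks up to $d$ divided by a polylogarithmic factor. No condition number or minimum signal strength is assumed.
- We show that the rank-$r$ threshold is governed by a $\chi^2_{2r}$ law, and that the DoF ratio overstates the advantage at fixed rank (Theorem 5). For $r=1$ and $\varepsilon=\sigma^2$, the threshold is about $4.95d$, whereas scaling the full-matrix threshold by the DoF ratio gives $4d$.
- Under the general sub-Gaussian input assumptions of Anonymous (2026), we obtain the exact thresholds $\sigma^2d^2/\varepsilon$ and $2\sigma^2rd/\varepsilon$ whenever $\varepsilon/\sigma^2\to0$ and $r=o(d)$. Neither the tail constant nor the term $d\log(2d)$ appears.

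The results are asymptotic, and we make no claim that the low-rank estimators are computationally efficient.

### 1.1 Related Work

**Recovery and estimation under rank-1 measurements.** The closest work is Anonymous (2026), whose model and definition of sample complexity we adopt. Cai and Zhang (2015) obtain rates for nuclear norm minimization under rank-1 projections. Recent results cover nonconvex landscapes (McRae, 2026) and heavy-tailed quadratic measurements (Huang and Li, 2026). These guarantees do not identify the optimal constant. Without noise, Riegler et al. (2015) show that generic rank-1 measurements allow recovery once their number exceeds the DoF. This is the $\sigma=0$ endpoint of our upper bound.

**Sharp minimax constants.** Mourtada (2022) identifies the minimax risk of random-design linear regression with the expected trace of an inverse Gram matrix. Our full-matrix results and the linear part of our lower bound follow this classical route. For low-rank denoising in white noise, sharp constants appear in Donoho and Gavish (2014) and Gavish and Donoho (2014). The latter shows that rank truncation loses a factor $5/2$ in the worst case, which suggests looking beyond least squares. Our sub-Gaussian upper bound uses the outlier calculation of Benaych-Georges and Nadakuditi (2012).

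**Bayes-optimal and algorithm-specific asymptotics.** Replica formulas describe estimation under a specified prior in matrix sensing (Schülke et al., 2016; Xu et al., 2025), multi-index models (Aubin et al., 2018), and attention models (Troiani et al., 2025; Boncoraglio et al., 2025). Chandrasekher et al. (2022) give sharp predictions for alternating minimization with rank-1 targets and bilinear Gaussian measurements, where a similar Gaussian-weighted fixed-point equation appears. We instead optimize over all estimators and take the worst case over all spectra.

**Gaussian conditioning.** Our iteration is modeled on approximate message passing. Its analysis uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), in a coupling form related to that of Reeves (2025). The main additions are a contraction inequality that holds for every spectrum (Lemma 3) and a scalar inequality for rank one (Lemma 4).

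## 2 Bilinear Scoring Model

### 2.1 Observation Model and Parameter Classes

We observe $n$ independent copies of $(x,z,y)$, where
$$y=x^\top Mz+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2).\tag{1}$$
The inputs $x,z\in\mathbb R^d$ and the noise $\xi$ are independent. Each input is centered and satisfies
$$\mathbb E[xx^\top]=I_d,\qquad \|\langle u,x\rangle\|_{\psi_2}\le K\|u\|_2\quad\text{for all }u.\tag{2}$$
The parameter classes are
$$\mathcal F_B=\{M\in\mathbb R^{d\times d}:\|M\|_F\le B\},\qquad \mathcal M_r(B)=\{M\in\mathcal F_B:\operatorname{rank}M\le r\}.$$
Since $\mathbb E(x^\top\Delta z)^2=\|\Delta\|_F^2$, every statement about squared Frobenius error also applies to excess prediction risk.

### 2.2 Sample Complexity and Asymptotic Regimes

For a class $\mathcal C$ and $\eta\in(0,1)$, define
$$\mathsf P_n(\mathcal C)=\inf_{\widehat M}\sup_{M\in\mathcal C}\Pr\{\|\widehat M-M\|_F^2>\varepsilon\},\qquad n_\eta(\mathcal C)=\min\{n:\mathsf P_n(\mathcal C)\le\eta\}.$$
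Estimators may be randomized. Put $t=\varepsilon/\sigma^2\in(0,\infty]$ and $\ell=\log(dB^2/\varepsilon)$.

We let $d\to\infty$ with $K$ fixed. The parameters $r,B,\sigma,\varepsilon$ and the input laws may depend on $d$. Throughout, we assume the non-saturation condition $B^2/\varepsilon\to\infty$ and one of two regimes.

- **(G)** The inputs are standard Gaussian, $r\ell^3=o(d)$, and $t$ is arbitrary.
- **(S)** The inputs satisfy equation 2, $r=o(d)$, and $t\to0$.

### 2.3 Threshold Functions

For $W\sim\chi^2_{2r}/(2r)$, let
$$\psi_r(t)=\mathbb E\frac{tW}{1+tW},\qquad\psi_\infty(t)=\frac t{1+t},$$
with both equal to $1$ at $t=\infty$. The thresholds are
$$N_{\rm full}=\frac{d^2}{\psi_\infty(t)},\qquad N_r=\frac{2rd}{\psi_r(t)}.\tag{3}$$
The variable $W$ is an average of $r$ standard exponential variables. Concavity and $u/(1+u)\ge u-u^2$ therefore give
$$t-2t^2\le\psi_1(t)\le\psi_r(t)\le\psi_\infty(t),\qquad\psi_r(ct)\le c\,\psi_r(t)\quad(c\ge1,\ r\le\infty).\tag{4}$$

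## 3 Lower Bounds

Below the thresholds in equation 3, every estimator fails with probability tending to one for some target.

### 3.1 Full-Matrix Class

**Theorem 1 (Sharp full-matrix lower bound).** *Assume (G) or (S) and fix $\beta\in(0,1)$. If $n\le(1-\beta)N_{\rm full}$, then $\mathsf P_n(\mathcal F_B)\to1$.*

*Proof sketch.* Under a Gaussian prior, the posterior is Gaussian. A leave-one-out identity bounds the trace of its covariance from below. Appendix A contains the full proof.

### 3.2 Low-Rank Class

**Theorem 2 (Sharp low-rank lower bound).** *Assume (G) or (S) and fix $\beta\in(0,1)$. If $n\le(1-\beta)N_r$, then $\mathsf P_n(\mathcal M_r(B))\to1$.*

*Proof sketch.* Near a matrix with $r$ large singular values, the model is almost linear in $2r(d-r)$ parameters. For Gaussian inputs, the squared length of a feature vector carries a random factor $W$, which does not concentrate at fixed rank. The leave-one-out identity then produces $\psi_r$ in place of $\psi_\infty$. A volume argument handles vanishing noise. Appendix A contains the full proof.

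## 4 Upper Bounds

**Theorem 3 (Sharp full-matrix upper bound).** *Assume (G) or (S) and fix $\beta\in(0,1)$. If $n\ge(1+\beta)N_{\rm full}$, then $\mathsf P_n(\mathcal F_B)\to0$.*

Ordinary least squares attains this bound (Appendix B.1). The low-rank class is harder. It contains targets whose singular values are comparable to the estimation error, and the model is not approximately linear near them. The next theorem shows that they need no extra samples.

**Theorem 4 (Sharp low-rank upper bound).** *Assume (G) or (S) and fix $\beta\in(0,1)$. If $n\ge(1+\beta)N_r$, then $\mathsf P_n(\mathcal M_r(B))\to0$.*

*Proof sketch.* Under (G), we repeatedly enlarge a left and a right subspace using weighted residuals, always with the same samples. A potential measuring their distance from the singular subspaces of $M$ contracts until the error falls below $\varepsilon$. The iteration needs a few unknown coefficients and a weakly correlated start. We enumerate these and select one output on a small validation sample. Under (S), we debias a pilot estimate and keep its outlying singular subspaces. Appendices B.2 and B.3 contain the full proofs.

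## 5 Sample-Complexity Separation

**Theorem 5 (Exact comparison of the two classes).** *Assume (G) or (S). For every fixed $\eta\in(0,1)$,*
$$n_\eta(\mathcal F_B)\sim d^2\Big(1+\frac{\sigma^2}\varepsilon\Big),\qquad n_\eta(\mathcal M_r(B))\sim\frac{2rd}{\psi_r(\varepsilon/\sigma^2)}.$$
*Consequently,*
$$\frac{n_\eta(\mathcal F_B)}{n_\eta(\mathcal M_r(B))}\sim\frac d{2r}\cdot\frac{\psi_r(t)}{\psi_\infty(t)}.\tag{5}$$

*Proof.* Apply Theorems 1–4 and let $\beta\downarrow0$. ∎

**Departure from the DoF ratio.** The first factor in equation 5 is asymptotic to $d^2/(2dr-r^2)$. The second tends to one if $t\to0$, $t\to\infty$, or $r\to\infty$. For fixed $r$ and fixed $t\in(0,\infty)$, it is less than one by strict concavity. At $t=1$, it is about $0.807$ for $r=1$ and $0.891$ for $r=2$.

**Role of the input distribution.** The condition $t\to0$ cannot be dropped from (S). Multiply each of two Gaussian inputs by an independent $\sqrt2\,\mathrm{Bernoulli}(1/2)$ variable. Equation 2 still holds. A quarter of the samples now carry twice the signal, and the others carry none. By Theorem 5, the threshold becomes $8rd/\psi_r(4t)$, which exceeds $N_r$ by a constant factor at fixed $t$.

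## 6 Conclusion

We have determined the leading constant in the sample complexity of bilinear score estimation for both classes. When noise dominates, the advantage of low rank equals the DoF ratio for all independent isotropic sub-Gaussian inputs. At other noise levels, Gaussian inputs give an explicit rank-dependent correction. This paper does not treat ranks proportional to $d$, bounded $B^2/\varepsilon$, or polynomial-time attainment of $N_r$.

## References

A. Ambainis, A. W. Harrow, and M. B. Hastings. Random tensor theory: Extending random matrix theory to mixtures of random product states. *Communications in Mathematical Physics*, 310, 2012.

Anonymous. Minimax sample complexity of full and low-rank bilinear attention score estimation. Submitted to ICLR 2027, 2026.

B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová. The committee machine: Computational to statistical gaps in learning a two-layers neural network. In *NeurIPS*, 2018.

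M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57, 2011.

F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111, 2012.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

F. Boncoraglio, E. Troiani, V. Erba, and L. Zdeborová. Bayes optimal learning of attention-indexed models. arXiv:2506.01582, 2025.

T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, 43, 2015.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

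K. A. Chandrasekher, M. Lou, and A. Pananjady. Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization. arXiv:2207.09660, 2022.

S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

D. Donoho and M. Gavish. Minimax risk of matrix denoising by singular value thresholding. *Annals of Statistics*, 42, 2014.

M. Gavish and D. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Transactions on Information Theory*, 60, 2014.

G. Huang and S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

A. Lytova. Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices. *Journal of Theoretical Probability*, 31, 2018.

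A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2022.

R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

E. Riegler, D. Stotz, and H. Bölcskei. Information-theoretic limits of matrix completion. arXiv:1504.04970, 2015.

M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 1999.

C. Schülke, P. Schniter, and L. Zdeborová. Phase diagram of matrix compressed sensing. arXiv:1606.08496, 2016.

E. Troiani, H. Cui, Y. Dandi, F. Krzakala, and L. Zdeborová. Fundamental limits of learning in sequence multi-index models and deep attention networks. arXiv:2502.00901, 2025.

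A. Vaswani et al. Attention is all you need. In *NeurIPS*, 2017.

Y. Xu, A. Maillard, L. Zdeborová, and F. Krzakala. Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications. arXiv:2503.14121, 2025.

---

**Appendix organization.** Appendix A proves the lower bounds, and Appendix B proves the upper bounds. Appendix C proves the scalar inequality used for rank one.

We write "whp" for "with probability tending to one". Constants $c,C$ do not depend on $d$. By passing to subsequences, we assume that $t\to t_0\in[0,\infty]$ and that either $r=1$ throughout or $r\ge2$ throughout. If $t_0=0$, then (S) holds. Otherwise (G) holds. Equation 2 and Minkowski's inequality give, for each fixed $j$,
$$\mathbb E\|x\|_2^j\le C_jd^{j/2},\qquad\mathbb E|x^\top\Delta z|^j\le C_j\|\Delta\|_F^j.\tag{6}$$

## A Minimax Lower Bounds

We prove Theorems 1 and 2 together. Let $(N,\psi)$ be $(N_{\rm full},\psi_\infty)$ or $(N_r,\psi_r)$. Since $\mathsf P_n$ is nonincreasing in $n$, take $n=\lfloor(1-\beta)N\rfloor$.

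### A.1 Priors for the two classes

For the full class, let $p=d^2$, $M(\theta)=\theta$, and $f=xz^\top$, viewed as a vector in $\mathbb R^p$.

For the low-rank class, let $p=2r(d-r)$ and $\lambda=B/(2\sqrt r)$. For $\theta=(\Theta_1,\Theta_2)$ with $\Theta_j\in\mathbb R^{(d-r)\times r}$, define the rank-$r$ matrix
$$M(\theta)=\begin{pmatrix}\lambda I_r&\Theta_2^\top\\\Theta_1&\Theta_1\Theta_2^\top/\lambda\end{pmatrix}.$$
Split $x=(g,x')$ and $z=(h,z')$ with $g,h\in\mathbb R^r$. Then
$$x^\top M(\theta)z=\lambda g^\top h+\langle f,\theta\rangle+x'^\top\Theta_1\Theta_2^\top z'/\lambda,\qquad f=(x'h^\top,z'g^\top).\tag{7}$$

In both cases $\mathbb E\|f\|^2=p$, $\mathbb E\|f\|^4\le Cp^2$, and $N\sim p/\psi(t)$. Draw $\theta\sim\mathcal N(0,(A\varepsilon/p)I_p)$ for a constant $A\ge1$. In the low-rank case,
$$\mathbb E\|\Theta_1\Theta_2^\top/\lambda\|_F^2=A^2\varepsilon^2/B^2=o(\varepsilon).\tag{8}$$
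By Markov's inequality, $M(\theta)$ lies in the relevant class whp. It therefore suffices to bound the probability, under this prior, of the success event $\|\widehat M-M(\theta)\|_F^2\le\varepsilon$. The coordinates of $\theta$ are entries of $M(\theta)$, so success gives an estimate with $\|\widehat\theta-\theta\|^2\le\varepsilon$.

### A.2 The case $t_0<\infty$

Rescale so that $\sigma=1$ and $\varepsilon=t$. Set
$$A=4/\beta,\qquad\mu=\frac p{At},\qquad\Sigma_n=\Big(\mu I+\sum_{i\le n}f_if_i^\top\Big)^{-1},\qquad\tau_n=\operatorname{tr}\Sigma_n.$$

**Step 1: the event $\mathcal D=\{\tau_n\ge(1+\beta/4)t\}$ holds whp.** If $t_0=0$, Cauchy–Schwarz and Chebyshev's inequality give
$$\tau_n\ge\frac{p^2}{\mu p+\sum_i\|f_i\|^2}=\frac t{1-3\beta/4+o_P(1)}.$$

Suppose $t_0>0$, so the inputs are Gaussian. The Sherman–Morrison formula and exchangeability give
$$p-\mu\,\mathbb E\tau_n=n\,\mathbb E\frac\zeta{1+\zeta},\qquad\zeta=f_n^\top\Sigma_{n-1}f_n.$$
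For the full class, $\mathbb E\zeta=\mathbb E\tau_{n-1}$. For the low-rank class, the law of $f$ is invariant under signed permutations of the rows or columns of either block, and under exchanging the blocks. Hence $\mathbb E\Sigma_{n-1}$ is a multiple of the identity, and
$$\mathbb E[\zeta\mid g_n,h_n]=\frac{\|g_n\|^2+\|h_n\|^2}{2r}\,\mathbb E\tau_{n-1}.$$
In both cases Jensen's inequality yields
$$p-\mu\,\mathbb E\tau_n\le n\,\psi(\mathbb E\tau_{n-1}).$$
Interlacing gives $0\le\tau_{n-1}-\tau_n\le1/\mu\to0$. If $\mathbb E\tau_{n-1}\le(1+\beta/2)t$, then equation 4 would imply
$$1-3\beta/8\le(1-\beta)(1+\beta/2)+o(1),$$
which is false for large $d$. Thus $\mathbb E\tau_n\ge(1+\beta/2)t-o(1)$. The Efron–Stein inequality gives $\operatorname{Var}\tau_n\le n/\mu^2\to0$, which proves the claim.

**Step 2: posterior concentration and change of measure.** Let $\mathbb P$ be the joint law of $\theta$ and the data. Let $\mathbb P_0$ be the same law with the last term of equation 7 deleted. For the full class, put $\mathbb P_0=\mathbb P$.

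Under $\mathbb P_0$, the posterior is Gaussian with covariance $\Sigma_n$. By Anderson's inequality, a ball of given radius has the most mass when centered at the posterior mean. For $G\sim\mathcal N(0,\Sigma)$, Laurent and Massart (2000) show that
$$\Pr\{\|G\|^2\le\operatorname{tr}\Sigma-u\}\le\exp\big(-u^2/(4\operatorname{tr}\Sigma^2)\big).$$
Take $u=\tau_n-t$ and use $\operatorname{tr}\Sigma_n^2\le\tau_nAt/p$. This gives $\mathbb P_0(\text{success}\cap\mathcal D)\le e^{-cp}$.

Equation 8 and $nt=O(p)$ give $D_{\rm KL}(\mathbb P\|\mathbb P_0)=o(p)$. By data processing,
$$\mathbb P(\text{success}\cap\mathcal D)\le\frac{D_{\rm KL}(\mathbb P\|\mathbb P_0)+\log2}{cp}\to0.$$

### A.3 The case $t_0=\infty$

An estimator can simulate noise, so we may take $\sigma=0$. Rescale so that $\varepsilon=1$. For large $d$, we have $n\le(1-\beta/2)p$. Draw $p-n$ further independent input pairs and define
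$$\mathcal G(\theta)=\big(x_i^\top(M(\theta)-M(0))z_i\big)_{i\le p}.$$
This polynomial map from $\mathbb R^p$ to $\mathbb R^p$ has degree at most two. By Bézout's theorem, each point has at most $2^p$ nonsingular preimages.

**Step 1: the Jacobian.** Given $\theta$, the rows of the Jacobian are independent. Each has second-moment matrix at least $I_p$, because $\|DM(\theta)v\|_F\ge\|v\|$. Let $D_i$ be the squared distance of row $i$ from the span of the earlier rows. Given $\theta$ and those rows, $D_i$ is a Gaussian polynomial of degree at most four with mean at least $p-i+1$.

Such a polynomial $q$ satisfies $\Pr\{|q|\le u\,\mathbb E|q|\}\le Cu^{1/4}$ (Carbery and Wright, 2001). Hence $(D_i/(p-i+1))^{-1/8}$ has conditional mean at most $C$. Multiplying over $i$ and applying Markov's inequality gives, whp,
$$|\det D\mathcal G(\theta)|=\prod_iD_i^{1/2}\ge(cp)^{p/2},\tag{9}$$
where $c$ is an absolute constant.

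**Step 2: volume comparison.** Fix $D>1$. By Markov's inequality, outside an event of probability at most $2/D$, success implies two conditions:

- The first $n$ coordinates of $\mathcal G(\theta)$ have norm at most $\sqrt{DAp}$.
- The last $p-n$ coordinates lie within distance $\sqrt{Dp}$ of the values predicted by $\widehat M$.

Fix the inputs and the estimator's randomization. Then $\widehat M$ is a function of the first $n$ coordinates. By Fubini's theorem, the two conditions define a set of volume at most $(CD)^{p/2}A^{n/2}$.

The prior density is at most $(p/A)^{p/2}$. By the area formula, the parameters that satisfy equation 9 and map into this set have prior mass at most
$$2^p(p/A)^{p/2}(cp)^{-p/2}(CD)^{p/2}A^{n/2}\le(C'D)^{p/2}A^{-\beta p/4}.$$
This tends to zero when $A$ is large in terms of $D$ and $\beta$. Therefore $\liminf\mathsf P_n\ge1-2/D$ for every $D$. Theorems 1 and 2 follow. ∎

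## B Upper Bounds under Rank-1 Measurements

We fix an arbitrary sequence of targets $M$. The estimators do not depend on this sequence, so the conclusions are uniform over the class.

### B.1 Full-matrix class

Take $n=\lceil(1+\beta)N_{\rm full}\rceil$, $p=d^2$, $f_i=x_i\otimes z_i$, and $F=\sum_if_if_i^\top$. Given an invertible $F$, the squared error of ordinary least squares has mean $\sigma^2\operatorname{tr}F^{-1}$ and variance $2\sigma^4\operatorname{tr}F^{-2}$.

**Case 1: $t_0=0$.** For isotropic vectors with $\mathbb E\langle f,v\rangle^4\le h^2\|v\|^4$, Oliveira (2013, Theorem 3.1) shows that
$$\lambda_{\min}(F/n)\ge1-7h\sqrt{(p+2\log(2/\delta))/n}$$
with probability at least $1-\delta$. Here $n/p\to\infty$, and $h$ is bounded by equation 6. The error is therefore at most $(1+o_P(1))\sigma^2p/n$, which is below $\varepsilon$ whp.

**Case 2: $t_0>0$.** Now the inputs are Gaussian and $n/p\to\alpha=(1+\beta)(1+1/t_0)>1$. We first show that $n/\lambda_{\min}(F)=O_P(1)$.

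Let $L_n(v)=n^{-1}\sum_i|\langle f_i,v\rangle|$. Symmetrization and contraction give $\mathbb E\sup_{\|v\|=1}L_n(v)\le1+4\sqrt{p/n}\le5$. So $L_n$ is $D$-Lipschitz with probability at least $1-5/D$.

Fix $\kappa\in(1/\alpha,1)$. For a matrix $v$ of unit Frobenius norm, $x^\top vz$ is distributed as $g\|vz\|$ with an independent $g\sim\mathcal N(0,1)$. Also, $\|vz\|^2$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb E|\langle f,v\rangle|^{-\kappa}\le(\mathbb E|g|^{-\kappa})^2=C_\kappa$. The arithmetic–geometric mean inequality and Markov's inequality then give
$$\Pr\{L_n(v)\le2Du\}\le\big(C_\kappa(2Du)^\kappa\big)^n.$$
Take a union bound over a $u$-net of the sphere with at most $(3/u)^p$ points. Since $\kappa\alpha>1$, the total tends to zero for a small constant $u$. On the remaining event, $L_n\ge Du$ on the sphere, so $\lambda_{\min}(F)\ge nD^2u^2$.

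The empirical spectral distribution of $F/n$ converges in probability to the Marchenko–Pastur law with ratio $1/\alpha$ (Ambainis et al., 2012; Lytova, 2018). Together with the bound on $\lambda_{\min}$, this gives $\operatorname{tr}F^{-1}\to1/(\alpha-1)<t_0$ and $\operatorname{tr}F^{-2}\to0$ in probability. Theorem 3 follows. ∎

### B.2 Low-rank class with Gaussian inputs

By equation 4, Theorem 4 follows if, for every small fixed $\beta$, we reach error $(1+O(\beta))\varepsilon$ from $(1+O(\beta))N_r$ samples.

This subsection treats $0<t_0<\infty$. The case $t_0=\infty$ reduces to it: add noise until $t$ is a constant so large that $\psi_1(t)\ge1-\beta$.

Set $\sigma=1$ and $n=\lceil(1+\beta)N_r\rceil$, so that $2rd\le n\le Crd$. Write $M=U\Lambda V^\top$, where $U,V\in\mathbb R^{d\times r}$ have orthonormal columns and $\Lambda\succeq0$ is diagonal. We call such matrices $U,V$ frames. Let $X,Z\in\mathbb R^{n\times d}$ hold the inputs as rows.

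#### B.2.1 Reduction to a list of candidates

**Proposition 1 (A short list).** *For each fixed $\delta\in(0,1/5)$, one can construct from the $n$ samples a list of at most $\exp(10\delta n+o(n))$ matrices that, whp, contains one with squared error at most $t+o(1)$.*

This proposition suffices. Using $\lceil\beta n\rceil$ fresh samples, select the candidate $M'$ that minimizes the average of $\min\{(y-x^\top M'z)^2,A\}$. The good candidate has expected loss at most $1+t+o(1)$.

Suppose $\|M'-M\|_F^2\ge(1+\beta)t$. Scaling its residual down to variance $v=1+(1+\beta)t$ can only decrease the loss. Equation 6 and $\min\{u^2,A\}\ge u^2-u^4/A$ show that the expected loss is at least $v-Cv^2/A$. For a large constant $A$, this exceeds $1+t+\beta t/2$.

By Hoeffding's inequality, each empirical loss is within $\beta t/5$ of its mean except with probability $2e^{-cn}$, where $c$ does not depend on $\delta$. For small $\delta$, a union bound shows that the selected matrix has error at most $(1+\beta)t$ whp.

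To prove Proposition 1, we describe a learner that receives a finite advice string. The advice may depend on $M$ and on auxiliary randomness. The list contains the learner's outputs for all possible strings, so it does not depend on $M$.

#### B.2.2 The iteration and its Gaussian representation

The learner runs $L=\lceil C_0\ell\rceil$ rounds, where $C_0$ is large in terms of $\beta$ and $\delta$. Put $k=(L+3)r$. Condition (G) gives
$$k^2\ell=o(n),\qquad Lk=o(d),\qquad\log n=O(\ell).\tag{10}$$

**Initialization.** The learner draws a uniformly random subspace $\mathcal S\subset\mathbb R^d$ of dimension $m=\lceil4\delta d\rceil$. Since $r=o(d)$, standard bounds on Gaussian singular values give $U^\top P_{\mathcal S}U\succeq3\delta I$ and $V^\top P_{\mathcal S}V\succeq3\delta I$ whp. We condition on such an $\mathcal S$.

The frames in $\mathcal S$ have a $1/4$-net in operator norm with at most $9^{mr}$ elements. Let $O$ be a frame spanning the columns of $P_{\mathcal S}U$, and let $U_0$ be its nearest net point. Then $U_0^\top U=(U_0^\top O)(O^\top U)$ has smallest singular value at least $\frac34\sqrt{3\delta}\ge\sqrt\delta$.

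The advice specifies $U_0$ and an analogous $V_0$. There are at most $e^{10\delta n}$ choices. The learner extends their spans to subspaces $\mathcal A,\mathcal B$ of dimension $2r$. These spaces will only grow. Their projections $P,Q$ therefore always satisfy
$$\Gamma_1:=U^\top PU\succeq\delta I,\qquad\Gamma_2:=V^\top QV\succeq\delta I.\tag{11}$$

**Rounds.** The learner also keeps a subspace $\mathcal T\subset\mathbb R^n$, initially zero. In each round it does the following.

1. It forms matrices $\Phi_1,\Phi_2\in\mathbb R^{n\times r}$, specified below.
2. It adds their columns to $\mathcal T$, padding by a fixed rule so that the dimension grows by $2r$.
3. It adds the columns of $X^\top\Phi_1$ to $\mathcal A$ and those of $Z^\top\Phi_2$ to $\mathcal B$.

For the analysis, keep increasing spaces $\mathcal A^+\supset\mathcal A+\operatorname{col}U$ and $\mathcal B^+\supset\mathcal B+\operatorname{col}V$, padded to dimension $(j+3)r$ after $j$ rounds.

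The *history* consists of the noise vector, $X$ restricted to $\mathcal A^+$, $Z$ restricted to $\mathcal B^+$, both transposes restricted to $\mathcal T$, and the auxiliary variables drawn so far. It determines the labels from the start. In each round, $\Phi_1$ and $\Phi_2$ will be functions of the history.

**Lemma 1 (Gaussian representation).** *There are matrices $\widetilde X,\widetilde Z\in\mathbb R^{n\times d}$, with rows in the final spaces $\mathcal A^+,\mathcal B^+$, that have the following properties. Statements for $X$ hold symmetrically for $Z$.*

1. *In suitable orthonormal bases of these spaces, $\widetilde X$ and $\widetilde Z$ are independent standard Gaussian $n\times k$ matrices, independent of the noise.*
2. *We have $\widetilde XU=XU$. For $a$ in the current space $\mathcal A^+$, the history determines $\widetilde Xa$, and $(X-\widetilde X)a$ lies in the current space $\mathcal T$.*
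3. *Whp, $\|(X-\widetilde X)^\top b\|\le(1+o(1))\sqrt d\,\|b\|$ for all $b$ in the final space $\mathcal T$.*

*Proof.* Build orthonormal bases $(a_i)$ of $\mathcal A^+$ and $(b_j)$ of $\mathcal T$ in order of creation. Let $\mathcal T_i$ be the space $\mathcal T$ when $a_i$ is created. Let $\mathcal A_j^+$ be the space $\mathcal A^+$ when $b_j$ is created. With fresh standard Gaussian vectors $\omega_i,\omega_j'$, set
$$\mathsf x_i=P_{\mathcal T_i}^\perp Xa_i+P_{\mathcal T_i}\omega_i,\qquad\mathsf g_j=P_{\mathcal A_j^+}^\perp X^\top b_j+P_{\mathcal A_j^+}\omega_j'.$$
Make the same construction for $Z$.

Each new basis vector is determined by the history. Revealing its product with $X$ or $X^\top$ exposes one column or row of the unrevealed block $P_{\mathcal T}^\perp XP_{\mathcal A^+}^\perp$. By induction, the unrevealed blocks of $X$ and $Z$ remain independent standard Gaussians given the history. Thus each $\mathsf x_i$ and $\mathsf g_j$ is standard Gaussian given everything before it.

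Put $\widetilde X=\sum_i\mathsf x_ia_i^\top$. This proves part 1. Part 2 follows from the definition of $\mathsf x_i$, since $\mathcal T_i=\{0\}$ for the initial basis vectors.

For part 3, define
$$G=\sum_j\mathsf g_jb_j^\top,\qquad\Omega=\sum_ia_i(P_{\mathcal T_i}\omega_i)^\top+\sum_j(P_{\mathcal A_j^+}\omega_j')b_j^\top.$$
The vector $P_{\mathcal T_i}^\perp b_j$ equals $b_j$ if $a_i$ was created before $b_j$, and zero otherwise. Hence
$$(\widetilde X^\top+G-\Omega)b_j=P_{\mathcal A_j^+}X^\top b_j+P_{\mathcal A_j^+}^\perp X^\top b_j=X^\top b_j.$$
Whp, $\|G\|_{\rm op}\le\sqrt d+C\sqrt k$. Each round contributes to each sum in $\Omega$ a conditionally Gaussian block with both dimensions at most $2k$. Its norm is at most $C\sqrt k$ except with probability $e^{-k}$. Within each sum, the blocks have orthogonal ranges or orthogonal domains. So $\|\Omega\|_{\rm op}\le C\sqrt{Lk}=o(\sqrt d)$ whp. ∎

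**Advice in a round.** Using the history and $M$, we choose frames $\widehat U$ in $\mathcal A$ and $\widehat V$ in $\mathcal B$, and an $r\times r$ matrix $H$ with $\|H\|_F\le B$. Let $\tilde x_i,\tilde z_i$ be the rows of $\widetilde X,\widetilde Z$, and put
$$\Delta=M-\widehat UH\widehat V^\top,\qquad g_i=\widehat U^\top\tilde x_i,\qquad h_i=\widehat V^\top\tilde z_i,$$
$$e_i=y_i-g_i^\top Hh_i=\tilde x_i^\top\Delta\tilde z_i+\xi_i,\qquad W_i=\frac{\|g_i\|^2+\|h_i\|^2}{2r}.$$
Row $i$ of $\Phi_1$ and $\Phi_2$ will be a function of $(e_i,g_i,h_i)$ whose local Lipschitz constant grows at most polynomially.

By part 2 of Lemma 1, the learner can compute these rows from $O(kr)$ numbers. They are the entries of $H$, the coordinates of $\widehat U,\widehat V$ in its orthonormal bases of $\mathcal A,\mathcal B$, and the coordinates of $(X-\widetilde X)\widehat U$ and $(Z-\widetilde Z)\widehat V$ in its basis of $\mathcal T$.

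Whp, these numbers and the norms of $X,Z,y$ are at most $e^{C\ell}$. The advice gives each number, clipped to this range and rounded to a grid of mesh $e^{-C'\ell}$. For large $C'$, rounding changes $\Phi_1$, $\Phi_2$, and $\widehat UH\widehat V^\top$ by $o(1)$ in Frobenius norm.

The iteration runs with the rounded matrices, and each round outputs the rounded $\widehat UH\widehat V^\top$. Advice is chosen afresh from the actual history, so rounding errors do not accumulate. The logarithm of the list size is at most $10\delta n+O(Lkr\ell)=10\delta n+o(n)$. It remains to show that $\|\Delta\|_F^2\le t$ in some round.

#### B.2.3 Uniform convergence

Below, expectations are over one standard Gaussian sample $(\tilde x,\tilde z,\xi)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$, with the frames and $\Delta$ held fixed. Put $\zeta_i=(\tilde x_i\otimes\tilde z_i,\xi_i)$.

**Lemma 2 (Weighted second moments).** *Let $f$ be bounded and Lipschitz, uniformly in $d$. Then*
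$$\sup_{\widehat U,\widehat V}\Big\|\frac1n\sum_if(W_i)\zeta_i\zeta_i^\top-\mathbb E[f(W)\zeta\zeta^\top]\Big\|_{\rm op}=o_P(1),$$
*where the supremum is over all $k\times r$ frames.*

*Proof.* For isotropic vectors, Rudelson (1999, Theorem 1) shows that
$$\mathbb E\Big\|\frac1n\sum_i\zeta_i\zeta_i^\top-I\Big\|_{\rm op}\le C\sqrt{\frac{\log n}n}\,\big(\mathbb E\|\zeta\|^{\log n}\big)^{1/\log n}$$
whenever the right side is below one. The last factor is $O(k+\log n)=O(k)$. Equation 10 therefore proves the case $f=1$.

For fixed $A$ and unit vectors $v$, consider $f(W)\min\{\langle\zeta,v\rangle^2,A\}$. These functions are bounded and have $O(k^2)$ parameters. They are Lipschitz in the parameters, with a constant whose mean is polynomial in $k$. Hoeffding's inequality on a net of mesh $n^{-C}$ gives uniform convergence, because $k^2\log n=o(n)$.

Subtracting the truncated from the untruncated statement for $f=1$ gives
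$$\sup_v\frac1n\sum_i(\langle\zeta_i,v\rangle^2-A)_+\le C/A+o_P(1).$$
This bounds the truncation error for every bounded $f$. Let $A\to\infty$. ∎

#### B.2.4 Contraction for rank at least two

Choose $\widehat U=PU\Gamma_1^{-1/2}$, $\widehat V=QV\Gamma_2^{-1/2}$, and $H=\widehat U^\top M\widehat V$. Then $\Delta=M-PMQ$. Define
$$R=\|\Delta\|_F^2,\qquad\rho=\|P^\perp MQ^\perp\|_F^2,\qquad S=\|P^\perp M\|_F^2+\|MQ^\perp\|_F^2=R+\rho.$$
The potential is $\Psi=\Psi_1+\Psi_2$, where $\Psi_j=\operatorname{tr}\big(\Lambda(\Gamma_j^{-1}-I)\Lambda\big)$. Since $S=\operatorname{tr}\big(\Lambda^2(2I-\Gamma_1-\Gamma_2)\big)$, equation 11 gives
$$S\le\Psi\le S/\delta.\tag{12}$$

**Lemma 3 (Deterministic contraction).** *Suppose that $\mathcal A'\supset\mathcal A$ contains the columns of $M\widehat V+G_1$ and that $\mathcal B'\supset\mathcal B$ contains those of $M^\top\widehat U+G_2$. If $U^\top G_1=V^\top G_2=0$, then the new potential satisfies*
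$$\Psi'\le\Psi-S+\|G_1\|_F^2+\|G_2\|_F^2.$$

*Proof.* The minimum-norm solution of $U^\top Y=\Lambda$ with columns in $\mathcal A$ is $Y=PU\Gamma_1^{-1}\Lambda$. Hence
$$\Psi_1=\min\{\|D\|_F^2:U^\top D=0,\ \operatorname{col}(U\Lambda+D)\subset\mathcal A\},$$
and the minimizer $D$ satisfies $D^\top D=\Lambda(\Gamma_1^{-1}-I)\Lambda$.

Since $M\widehat V=U\Lambda\Gamma_2^{1/2}$, the space $\mathcal A'$ contains the columns of
$$(U\Lambda+D)(I-\Gamma_2)+(M\widehat V+G_1)\Gamma_2^{1/2}=U\Lambda+D(I-\Gamma_2)+G_1\Gamma_2^{1/2}.$$
Stacking $(I-\Gamma_2)^{1/2}$ above $\Gamma_2^{1/2}$ gives a matrix of operator norm one. Therefore
$$\Psi_1'\le\|D(I-\Gamma_2)^{1/2}\|_F^2+\|G_1\|_F^2=\Psi_1-\|\Gamma_1^{-1/2}\Lambda\Gamma_2^{1/2}\|_F^2+\operatorname{tr}(\Lambda^2\Gamma_2)+\|G_1\|_F^2.$$
Add the symmetric bound for $\Psi_2'$. The matrices $\Gamma_1^{-1/2}\Lambda\Gamma_2^{1/2}$ and $\Gamma_1^{1/2}\Lambda\Gamma_2^{-1/2}$ have inner product $\operatorname{tr}\Lambda^2$. Their squared norms thus sum to at least $2\operatorname{tr}\Lambda^2$, which gives the claim. ∎

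**Step 1: the weighted residuals.** Put $w=1/(1+tW)$ and $\gamma=\mathbb E[wW]=\psi_r(t)/t$, which is bounded away from zero. Let the rows of $\Phi_1$ and $\Phi_2$ be $w_ie_ih_i^\top/\gamma$ and $w_ie_ig_i^\top/\gamma$.

Decompose $\Delta$ along $\widehat U,\widehat V$ and their complements. The block $\widehat U^\top\Delta\widehat V$ vanishes. The two mixed blocks have total squared norm $R-\rho$, and the last block has squared norm $\rho$. Thus $\mathbb E[e\tilde x\mid g,h]=\Delta\widehat Vh$. Using $\mathbb E[hh^\top\mid W]=\mathbb E[gg^\top\mid W]=WI_r$, we obtain
$$\mathbb E[we\,\tilde xh^\top]=\gamma\Delta\widehat V,\qquad\mathbb E[e^2\mid W]=1+(R-\rho)W+\rho.\tag{13}$$

**Step 2: the variance bound.** Let $f(u)=u/(1+tu)^2$, so that $uf'(u)\ge-f(u)$. Integration by parts against the density of $W$, which is proportional to $u^{r-1}e^{-ru}$, gives
$$\mathbb E[Wf(W)]=\mathbb Ef(W)+\tfrac1r\mathbb E[Wf'(W)]\ge(1-\tfrac1r)\,\mathbb Ef(W).$$
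For $r\ge2$, this says $\mathbb Ef(W)\le2\mathbb E[Wf(W)]$. If $S\ge t$, equation 13 then yields
$$\mathbb E[w^2We^2]\le\mathbb E[f(W)(1+SW)]\le\frac St\,\mathbb E[f(W)(1+tW)]=\frac{S\gamma}t.\tag{14}$$

**Step 3: one round.** Suppose $S\ge t$, so that $1+R=O(S)$. Both $e$ and $\tilde xh^\top$ are linear in $\zeta$. Lemma 2 and equation 13 therefore give
$$\frac1nX^\top\Phi_1=\Delta\widehat V+\frac1n(X-\widetilde X)^\top\Phi_1+o(\sqrt S)$$
in Frobenius norm, whp and uniformly over rounds. The middle term is orthogonal to $U$ by Lemma 1.

Adding $PM\widehat V$, whose columns lie in $\mathcal A$, gives a matrix $M\widehat V+G$ with $\|U^\top G\|_F=o(\sqrt S)$. Set $G_1=G-PU\Gamma_1^{-1}U^\top G$. The correction has columns in $\mathcal A$ and norm $o(\sqrt S)$, and $U^\top G_1=0$. Define $G_2$ symmetrically.

Part 3 of Lemma 1, Lemma 2, and equation 14 now give
$$\|G_1\|_F^2+\|G_2\|_F^2\le\frac{2rd}{n\gamma^2}\,\mathbb E[w^2We^2]+o(S)\le\Big(\frac{2rd}{n\psi_r(t)}+o(1)\Big)S\le\Big(1-\frac\beta3\Big)S.$$
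By Lemma 3 and equation 12, $\Psi'\le(1-\beta\delta/3)\Psi$. Initially $\Psi\le2B^2/\delta$. For large $C_0$, some round therefore has $R\le S<t$. This proves Proposition 1 for $r\ge2$.

#### B.2.5 Contraction for rank one

Step 2 above uses $r\ge2$. For rank one, we use nonlinear functions of the residual.

**Lemma 4 (Scalar inequality).** *Let $g,h,s_1,s_2,\xi$ be independent standard Gaussians. For $q\in(0,1]$ and $R\in(0,\infty]$, put*
$$\bar e=\sqrt{\frac q{1+q}}\,(hs_1+gs_2)+\sqrt{\frac{1-q}{1+q}}\,s_1s_2+\frac\xi{\sqrt R}.$$
*Then $J:=\mathbb E\big[\mathbb E[s_1\mid\bar e,g,h]^2\big]\ge q\psi_1(R)/2$.*

The proof is in Appendix C. Approximating the conditional expectation in $L^2$ gives, for each $(q,R)$, a bounded Lipschitz function $\phi=\phi(\bar e,g,h)$ such that
$$\mathbb E[s_1\phi]>0,\qquad\frac{\mathbb E[s_1\phi]^2}{\mathbb E\phi^2}>\Big(1-\frac\beta4\Big)\frac{q\psi_1(R)}2.\tag{15}$$
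For fixed $\phi$, all terms are continuous in $(q,R^{-1/2})$. By compactness, finitely many functions cover $q\in[\delta,1]$ and $R\in[t_0/2,\infty]$, with $\mathbb E[s_1\phi]$ bounded away from zero.

Write $M=\lambda uv^\top$. We maintain a number $q<1$ with $\|Pu\|^2\ge q$ and $\|Qv\|^2\ge q$, starting at $q=\delta$. Both spaces have dimension at least two. They therefore contain unit vectors $\hat u,\hat v$ such that
$$u=\sqrt q\,\hat u+\sqrt{1-q}\,u',\qquad v=\sqrt q\,\hat v+\sqrt{1-q}\,v',$$
where $u'\perp\hat u$ and $v'\perp\hat v$ are unit vectors. Take $H=\lambda q$. Then $R=\|\Delta\|_F^2=\lambda^2(1-q^2)$.

Suppose $R\ge t$. The variable $e/\sqrt R$ equals $\bar e$ with $s_1=\langle u',\tilde x\rangle$ and $s_2=\langle v',\tilde z\rangle$. Let $\Phi_1$ and $\Phi_2$ have entries $\phi_i=\phi(\bar e_i,g_i,h_i)$ and $\phi(\bar e_i,h_i,g_i)$. The advice also specifies $\phi$ and a rounded value of $R^{-1/2}$.

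The variables $\phi_i^2$ are bounded, and $\langle a,\tilde x_i\rangle\phi_i$ is uniformly sub-Gaussian for unit vectors $a$. The net argument of Lemma 2 thus gives uniform convergence of their averages.

The mean $\mathbb E[\tilde x\phi]$ equals $\mathbb E[s_1\phi]\,u'$ plus a multiple of $\hat u$. By Lemma 1, the new space $\mathcal A'$ therefore contains a vector
$$\frac{\mathbb E[s_1\phi]}{\sqrt{1-q}}\,u+G+o(1),\qquad G\perp u,\qquad\|G\|^2\le\frac dn\,\mathbb E\phi^2+o(1).$$
By equation 15, its squared cosine $q'$ with $u$ satisfies
$$\frac{q'}{1-q'}\ge(1-o(1))\Big(1-\frac\beta4\Big)\frac{n\psi_1(R)}{2d}\,\frac q{1-q}\ge\Big(1+\frac\beta3\Big)\frac q{1-q}.$$
The same holds for $v$. So we may multiply $q/(1-q)$ by $1+\beta/3$ in each round with $R\ge t$. Since $R\le2B^2(1-q)$, some round has $R<t$. This completes the proof of Proposition 1, and of Theorem 4 for $t_0>0$. ∎

### B.3 Low-rank class with sub-Gaussian inputs

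Assume (S) and set $\sigma=1$. Put $n=\lceil2rd/t\rceil\sim N_r$, $m=\lceil\beta n\rceil$, and $s=\sqrt{d/n}$. Then $2rs^2\le t\to0$. We use three independent batches, of sizes $m$, $n$, and $m$.

**Step 1: a pilot estimate.** Let $M_0$ minimize squared loss over $\mathcal M_r(B)$ on the first batch, and put $\Delta=M-M_0$. We use two bounds from Anonymous (2026, Lemma 2 and equation 33). Under equation 2 and $m/(rd)\to\infty$, each of the following holds whp.

- For every difference $D$ between $M$ and a member of $\mathcal M_r(B)$, we have $Q_m(D):=m^{-1}\sum_i(x_i^\top Dz_i)^2\ge c\|D\|_F^2$.
- For a weight vector $a$ independent of the inputs, $\|\sum_ia_ix_iz_i^\top\|_{\rm op}\le C(\|a\|_2\sqrt d+\|a\|_\infty d)$.

Apply the second bound with $a_i=\xi_i\mathbf 1\{|\xi_i|\le1/s\}$. The remainder $\xi_i-a_i$ has second moment at most $3s^2$. Optimality of $M_0$ and Cauchy–Schwarz give
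$$Q_m(\Delta)\le\frac2m\Big|\sum_i\xi_ix_i^\top\Delta z_i\Big|\le O_P(s)\Big(\sqrt r\,\|\Delta\|_F+\sqrt{Q_m(\Delta)}\Big).$$
Hence $\|\Delta\|_F^2=O_P(rs^2)$. We condition on the first batch and assume $\|\Delta\|_F=o(1)$.

**Step 2: debiasing.** On the second batch, let $e_i=y_i-x_i^\top M_0z_i$ and define
$$Y=\frac1s\Big(M_0+\frac1n\sum_ie_ix_iz_i^\top\Big)=\frac Ms+G,\qquad G=\frac1{\sqrt{nd}}\sum_i\Xi_i,\qquad\Xi_i=e_ix_iz_i^\top-\Delta.$$
The $\Xi_i$ are independent and centered. Put $\vartheta=(1+\beta)+(1+\beta)^{-1}>2$. Let $P,Q$ project onto the left and right singular vectors of $Y$ with singular values above $\vartheta$. Write $M/s=\sum_{j\le r}\lambda_ju_jv_j^\top$. Steps 3 and 4 prove
$$\operatorname{rank}P=o_P(d),\qquad\max_j\mathbb E\big(\lambda_j^2\|P^\perp u_j\|^2-(1+\beta)^2\big)_+\to0.\tag{16}$$
The same holds for $Q$. Summing over $j$ then gives
$$\|M-PMQ\|_F^2\le\|P^\perp M\|_F^2+\|MQ^\perp\|_F^2\le\big((1+\beta)^2+o_P(1)\big)t.\tag{17}$$

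**Step 3: replacement by Gaussian noise.** We apply Lindeberg's method to resolvents, as in Chatterjee (2006). Let $\mathcal H(Y)=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Fix $\zeta$ with $\operatorname{Im}\zeta>0$ and a deterministic unit vector $w$. Let $T'=(\mathcal H(Y)-\zeta)^{-1}$, and let $T$ be this resolvent with summand $i$ removed. With $H=\mathcal H(\Xi_i)/\sqrt{nd}$,
$$T'=T-THT+THTHT-THTHT'HT.\tag{18}$$
For fixed unit vectors $a,b$, equation 6 and Hölder's inequality give
$$\mathbb E|a^\top\mathcal H(\Xi_i)b|^2\le C,\qquad\mathbb E\|\mathcal H(\Xi_i)a\|^4\le Cd^2,\qquad\mathbb E\|\Xi_i\|_{\rm op}^2\le Cd^2.\tag{19}$$
A standard Gaussian matrix satisfies the same bounds. Replace the $\Xi_i$ one at a time by such matrices, and compare $\mathbb E[w^\top T'w]$ using equation 18.

- The first-order terms have mean zero.
- The matrix $\xi xz^\top$ has the Gaussian covariance. The rest, $\Xi'=(x^\top\Delta z)xz^\top-\Delta$, is uncorrelated with it and satisfies $\mathbb E\|\mathcal H(\Xi')a\|^2\le Cd\|\Delta\|_F^2$. The second-order differences therefore total $O(\|\Delta\|_F^2)$.
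- Each remainder is at most $C\|HTw\|^2\|H\|_{\rm op}$. Their means total $O(nd^2/(nd)^{3/2})=O(s)$.

The expectations thus differ by $o(1)$, uniformly in $w$. Moreover,
$$|w^\top(T'-T)w|\le|w^\top THTw|+C\|HTw\|^2.$$
By equation 19 and the Efron–Stein inequality, $\operatorname{Var}(w^\top T'w)=O(1/d)$.

It follows that the spectral measure of $\mathcal H(Y)$ at $w$ has the same limit in probability as when $G$ has independent $\mathcal N(0,1/d)$ entries. Averaging over a basis gives the same conclusion for the empirical spectral measure. Since $r=o(d)$, that measure converges to the semicircle law on $[-2,2]$. This proves $\operatorname{rank}P=o_P(d)$.

**Step 4: individual singular vectors.** Take any sequence of indices $j$. By passing to a subsequence, assume $\lambda_j\to\lambda\in[0,\infty]$. If $\lambda\le1+\beta$, the bound in equation 16 is immediate.

Suppose $1+\beta<\lambda<\infty$. In the Gaussian model, rotate $u_j$ and $v_j$ to the first coordinate vector. Let $\mathfrak m=\mathfrak m(\zeta)$ be the Stieltjes transform of the semicircle law, so that $-\zeta-\mathfrak m=1/\mathfrak m$. The first row and column of $G$ are independent of the remaining minor. The two diagonal blocks of that minor's resolvent have equal traces.

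By the Schur complement formula, the $2\times2$ resolvent block on $(u_j,0)$ and $(0,v_j)$ therefore converges to
$$\begin{pmatrix}1/\mathfrak m&\lambda\\\lambda&1/\mathfrak m\end{pmatrix}^{-1}.$$
Its first entry is $\mathfrak m/(1-\lambda^2\mathfrak m^2)$. Since $\mathfrak m'=\mathfrak m^2/(1-\mathfrak m^2)$, the corresponding measure has atoms at $\pm(\lambda+1/\lambda)$ with total mass $1-\lambda^{-2}$. These lie outside $[-\vartheta,\vartheta]$. Hence $\|P^\perp u_j\|^2\le\lambda^{-2}+o_P(1)$, and bounded convergence gives equation 16.

Suppose $\lambda=\infty$. We have $\lambda_ju_j=Yv_j-Gv_j$, and $P^\perp Y=P^\perp YQ^\perp$ has norm at most $\vartheta$. Therefore
$$\lambda_j\|P^\perp u_j\|\le\|Gv_j\|+\vartheta\|Q^\perp v_j\|.$$
Together with the symmetric inequality, this gives
$$\lambda_j\|P^\perp u_j\|\le(1-\vartheta/\lambda_j)^{-1}\max\{\|Gv_j\|,\|G^\top u_j\|\}.$$
The centered vectors $\Xi_iv_j$ have mean squared norm $(1+o(1))d$. Equation 19 gives $\operatorname{Var}\|\sum_i\Xi_iv_j\|^2\le C(nd^2+n^2d)$. Thus $\|Gv_j\|^2\to1$ in $L^2$, and likewise $\|G^\top u_j\|^2\to1$. This completes the proof of equation 16.

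**Step 5: estimating the compressed matrix.** Condition on $P,Q$, and put $k=\operatorname{rank}P+\lceil\sqrt d\rceil=o_P(d)$. On the third batch, clip each residual $e_i$ to $[-1/s,1/s]$, obtaining $e_i^c$. Set
$$Y'=M_0+\frac1m\sum_ie_i^cx_iz_i^\top.$$
Bessel's inequality and equation 6 give
$$\|\mathbb EY'-M\|_F\le\|e-e^c\|_{L^2}\le s^2(\mathbb Ee^6)^{1/2}\le Cs^2.$$
For unit vectors $a,b$ and integers $j\ge2$, Cauchy–Schwarz gives $\mathbb E|e^c\langle a,x\rangle\langle b,z\rangle|^j\le j!\,C^js^{2-j}$. Apply Bernstein's inequality on $1/4$-nets of the unit spheres in the ranges of $P$ and $Q$. Whp,
$$\|P(Y'-M)Q\|_{\rm op}\le C\Big(\sqrt{\frac km}+\frac k{sm}+s^2\Big)=o_P(s).$$
Let $\widehat M$ be a best rank-$r$ approximation of $PY'Q$. Since $PMQ$ has rank at most $r$,
$$\|\widehat M-PMQ\|_F\le2\sqrt{2r}\,\|P(Y'-M)Q\|_{\rm op}=o_P(\sqrt t).$$
With equation 17, this gives error $((1+\beta)^2+o_P(1))\varepsilon$ from $(1+2\beta+o(1))N_r$ samples. Theorem 4 follows for $t_0=0$. ∎

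## C The Rank-One Inequality

*Proof of Lemma 4.* If $q=1$, then $(s_1,\bar e)$ is Gaussian given $(g,h)$, and direct calculation gives $J=\psi_1(R)/2$. Assume $q<1$. Put
$$\kappa=\frac q{1-q},\qquad\nu=\frac{2\kappa+1}R,\qquad\omega=\sqrt\kappa\,(g,h).$$
Up to a positive factor, $\bar e$ equals
$$e=\omega_2s_1+\omega_1s_2+s_1s_2+\sqrt\nu\,\xi.$$
Let $m=\|\omega\|^2=2\kappa W$, where $W$ is standard exponential. Put $T=m+1+\nu$ and $a=m/T$.

**Step 1: projection onto quadratic polynomials.** Given $\omega$, the variable $e$ is centered, and
$$\mathbb Ee^2=T,\qquad\mathbb Ee^3=6\omega_1\omega_2,\qquad\mathbb Ee^4=3T^2+12m+6,$$
$$\mathbb E[(s_1,s_2)e]=(\omega_2,\omega_1),\qquad\mathbb E[(s_1,s_2)e^2]=2\omega.$$
The polynomial $p_2=e^2-T-6\omega_1\omega_2e/T$ is orthogonal to $1$ and $e$. It satisfies $\mathbb Ep_2^2\le2T^2+12m+6$ and
$$\|\mathbb E[(s_1,s_2)p_2]\|^2=4m-48\,\omega_1^2\omega_2^2/T+36\,m\,\omega_1^2\omega_2^2/T^2.$$
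The average of $\omega_1^2\omega_2^2$ over the direction of $\omega$ is $m^2/8$. Bessel's inequality and the symmetry between $s_1$ and $s_2$ give
$$2J\ge\mathbb E\Big[a+\frac{m(4-6a+9a^2/2)}{2T^2+12m+6}\Big].$$
Since $1/T\le1-a$, the denominator is at most $2T^2(4-3a^2)$. Therefore
$$2J\ge\mathbb E\Big[a+\frac{b(a)}T\Big],\qquad b(a)=\frac{a(2-3a+9a^2/4)}{4-3a^2}\ge0.\tag{20}$$

**Step 2: an upper bound on $\psi_1$.** The function $f(u)=u/(u+\nu)$ is concave, and $(2\kappa+1)W=(m+1)+(W-1)$. Hence
$$\psi_1(R)=\mathbb Ef((2\kappa+1)W)\le\mathbb Ef(m+1)+\mathbb E[f'(m+1)(W-1)].$$
The last term is nonpositive because $f'(m+1)$ is nonincreasing in $W$. Since $f(m+1)=a+1/T$, equation 20 gives
$$\psi_1(R)\le2J+\mathbb E\frac{1-b(a)}T.$$
The variable $m$ is exponential with mean $2\kappa$, and $da/dm=(1-a)/T$. Integration by parts gives
$$\mathbb E\frac{1-b(a)}T=\frac1{2\kappa}\,\mathbb E\int_0^a\frac{1-b(u)}{1-u}\,du.$$
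Step 3 shows that the integral is at most $2a$. Equation 20 also gives $\mathbb Ea\le2J$. Thus $\psi_1(R)\le2J(1+1/\kappa)=2J/q$, as claimed.

**Step 3: a one-variable bound.** For $0\le a<1$, let $F(a)$ be the integral minus $2a$. Then
$$F'(a)=\frac{c(a)}{(4-3a^2)(1-a)},\qquad c(a)=-4+6a+6a^2-\frac{33}4a^3.$$
Partial fractions give
$$F(a)=-\frac{11a}4+\frac14\log(1-a)+\frac2{\sqrt3}\log\frac{2+\sqrt3a}{2-\sqrt3a}-\frac12\log\Big(1-\frac{3a^2}4\Big).$$
We have $c(-1)>0$, $c(0)<0$, $0<c(0.95)<0.042$, and $c(0.96)<0$. The cubic therefore has one negative root, one root in $(0,0.95)$, and one root $a_*\in(0.95,0.96)$. So the maximum of $F$ on $[0,1)$ is attained at $0$ or at $a_*$.

We have $F(0)=0$, and the explicit formula gives
$$F(0.95)<-2.612-0.748+2.692+0.566<-0.1.$$
On $[0.95,0.96]$, the cubic is decreasing and the denominator of $F'$ exceeds $0.048$, so $F'<1$. Hence $F(a_*)<-0.09$. It follows that $F\le0$ on $[0,1)$. ∎
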